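# A Short Proof of the Sample Complexity of BRIEE in Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the PAC bound of Zhang et al. (2022) for BRIEE, a model-free algorithm that learns a representation while exploring a Block MDP. The proof has four steps: a scalar concentration inequality, a pigeonhole argument, a backward induction and a telescoping sum. It uses no matrix inequality and no occupancy measure of the learned model. It yields a smaller bound than the original, and an $\epsilon^{-2}$ rate after retuning. The original paper gives two different scales for the exploration bonus, one in its theorem and one in its proof. We prove the claimed bound for the scale in the proof, and show that the other can cost an extra factor in the number of latent states.

## 1 Introduction

In a Block MDP, an agent sees rich observations emitted by a few hidden states. It needs a decoder in order to explore, and it needs exploratory data in order to learn a decoder. BRIEE (Zhang et al., 2022) does both at once, and finds a near-optimal policy without assuming that every hidden state is easy to reach.

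Its original analysis uses the tools of general low-rank MDPs. We replace most of them with one fact. A function $f$ of the observation enters true expectations only through its *latent average* $\bar f(z)=\mathbb E[f(s)\mid z]$, a vector with one entry per hidden state.

| Step | Zhang et al. (2022) | This paper |
|---|---|---|
| Concentration | Square-loss bound and covariance concentration | One scalar inequality |
| The oracle stops | Constructed predictor, operator norms, generalized elliptic potential | Two subset sums share a box |
| Optimism | Simulation lemma and one-step-back inequality in the learned model | Pointwise induction |
| Summing the regret | Second one-step-back inequality, log-determinant potential | Telescoping square roots |

**Contributions.**

1. We prove the $O(H^9|\mathcal A|^{14}|\mathcal Z|^8\ln(\cdot)/\epsilon^4)$ bound for BRIEE from first principles, including the guarantee for its iterative oracle (Theorem 1).
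2. The same proof gives an $\epsilon^{-2}$ rate for the same algorithm with other parameters (Corollary 2).
3. We determine which of the two published bonus scales supports the bound (Section 4 and Appendix C).

### 1.1 Related Work

**Optimism with learned features.** The algorithm and the plan of the proof (oracle guarantee, optimism, regret decomposition) are those of Zhang et al. (2022). The idea that a bonus pays for the model error one step later comes from Uehara et al. (2021), building on Agarwal et al. (2020). Ni et al. (2022) obtain an $\epsilon^{-2}$ rate in block Markov games, assuming an exact minimax oracle in place of the iterative one. Huang and Cheng (2026) define their uncertainty radius as a largest fitted backup, which is close in spirit to our inequality (4). Their method needs a class of full transition models.

**The representation oracle.** The oracle and its analysis through excess square loss are due to Modi et al. (2021). Mhammedi et al. (2023a) already proved a fast rate for it, so only our proof of that rate is new. That paper and Mhammedi et al. (2023b) reach $\epsilon^{-2}$ with different, layer-by-layer algorithms.

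**Elementary tools.** Our subset-sum argument is the classical one behind Siegel's lemma, in the form used by Kane et al. (2017, Claim 3.2). The final summation is standard in tabular RL (Jaksch et al., 2010). Applying it to latent visitation probabilities follows the coverability viewpoint of Xie et al. (2023).

## 2 Preliminaries

An episode has steps $h=0,\dots,H-1$, observations in $\mathcal S$ and actions in $\mathcal A$. The rewards $r_h(s,a)$ are known, nonnegative and total at most $1$. Thus $r_h$ and the optimal value functions $V_h^\star$ lie in $[0,1]$, with $V_H^\star=0$. We write $V^\pi$ for the expected return of $\pi$ and $V^\star$ for the optimal return.

**Definition (Block MDP).** There are a finite latent space $\mathcal Z$, decoders $\psi_h^\star:\mathcal S\to\mathcal Z$, emission laws $o_h(\cdot\mid z)$ concentrated on $\{\psi_h^\star=z\}$, and latent kernels $q_h$ such that
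$$P_h(\cdot\mid s,a)=\sum_{z'}q_h(z'\mid\psi_h^\star(s),a)\,o_{h+1}(\cdot\mid z').$$

The initial law is arbitrary, and $o_0(\cdot\mid z)$ denotes its conditional law given $\psi_0^\star=z$.

**Function approximation.** Let $Z=|\mathcal Z|$, $A=|\mathcal A|$ and $d=ZA$. Each finite class $\Phi_h$ consists of one-hot features $\phi(s,a)=e_{(\psi(s),a)}\in\mathbb R^d$ with $\psi:\mathcal S\to\mathcal Z$. The sets $\{\psi=z\}\times\{a\}$ are the *cells* of $\phi$. The feature of the true decoder is $\phi_h^\star$.

**Notation.** Put $|\Phi|=\max\{2,\max_h|\Phi_h|\}$, $L=\ln(|\Phi|/\delta)$ and $L_n=\ln(n|\Phi|/\delta)$. We write $\mathbb E_a$ for the average over a uniform action, and $\|u\|_\nu^2=\int u^2\,d\nu$ for any finite measure $\nu$. The latent average of a function $f$ of the step-$h$ observation is $\bar f(z)=\int f\,do_h(\cdot\mid z)$.

For $v\in\mathbb R^Z$, let $(q_hv)(s,a)=\sum_{z'}q_h(z'\mid\psi_h^\star(s),a)v(z')$. Then a function $f$ of the next observation has backup $P_hf=q_h\bar f$.

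## 3 The Algorithm

We restate BRIEE in terms of cells, which is possible because its features are one-hot. Step $h$ has two buffers $\mathcal D_h,\mathcal D_h'$ of transitions $(s,a,s')$. On their multiset union $\mathcal D$, define the ridge loss
$$\mathcal L(\phi,f)=\min_w\Big\{\sum_{\mathcal D}\big(w^\top\phi(s,a)-f(s')\big)^2+\lambda_n\|w\|_2^2\Big\}.$$
Let $\hat P_h^\phi f$ be the minimizing predictor. On a cell that holds $j$ transitions, it equals the sum of their values $f(s')$ divided by $j+\lambda_n$. So $\hat P_h^\phi$ is a nonnegative kernel of mass at most one.

**Algorithm overview.** Start with empty buffers and any policy $\hat\pi^0$. Round $n=1,\dots,N$ uses at most $2H$ episodes and does the following for every $h$.

1. Follow $\hat\pi^{n-1}$ to step $h$, act uniformly, and add the step-$h$ transition to $\mathcal D_h$. In another episode, act uniformly from step $h-1$ on, and add the step-$h$ transition to $\mathcal D_h'$.
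2. Obtain $\hat\phi_h$ from RepLearn, and put $\hat P_h=\hat P_h^{\hat\phi_h}$.
3. On each cell $B$ of $\hat\phi_h$, set $b_h=\min\{\alpha_n/\sqrt{m_h(B)+\lambda_n},\,2\}$, where $m_h(B)$ counts the transitions of $\mathcal D_h$ that start in $B$.
4. From $\hat V_H=0$, compute $\hat V_h=\max_a(r_h+b_h+\hat P_h\hat V_{h+1})$. Let $\hat\pi^n$ be the greedy policy.

**Representation learning.** RepLearn starts from any $\phi^0\in\Phi_h$ and repeats the following for $t=0,\dots,T_n-1$.

1. Choose $f^t\in\mathcal F_h$ maximizing $\mathcal L(\phi^t,f)-\min_{\phi\in\Phi_h}\mathcal L(\phi,f)$.
2. If the maximum is at most $|\mathcal D|\,\ell_n$, return $\phi^t$.
3. Otherwise choose $\phi^{t+1}\in\Phi_h$ minimizing $\sum_{i\le t}\mathcal L(\phi,f^i)$.

The discriminator class $\mathcal F_h$ consists of the functions
$$\mathbb E_a[\theta^\top\phi-\theta'^\top\phi']\qquad\text{and}\qquad\max_a\Big(\frac{r_{h+1}+\min\{w^\top\phi,2\}}{2H+1}+w'^\top\phi\Big),$$
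where $\phi,\phi'\in\Phi_{h+1}$, $\theta,\theta',w'\in[-1,1]^d$ and $w\in[0,c]^d$.

**Conventions.** Two details follow Appendix B of Zhang et al. (2022). One is the normalization of the ridge penalty. The other is that discriminators are bounded by $2$, which we ensure by reading the bonus weights $w$ as nonnegative. We also fill in three cases that they leave unspecified: $\mathcal D_0'=\emptyset$, $\mathcal F_{H-1}=\{0\}$, and RepLearn returns any feature if it runs out of iterations.

## 4 Analysis

**Theorem 1 (PAC bound of BRIEE).** *In a Block MDP with $\phi_h^\star\in\Phi_h$ for all $h$, let $\delta,\epsilon\in(0,1)$ and run BRIEE with*
$$\alpha_n=\Theta\big(A(nd^4L_n)^{1/4}\big),\quad\lambda_n=\Theta(dL_n),\quad T_n=\Big\lceil\sqrt{\tfrac n{dL}}\Big\rceil,\quad\ell_n=\Theta\Big(d^2\sqrt{\tfrac Ln}\Big),\quad c=\frac{\alpha_N}{\sqrt{\lambda_N}},$$
*where the constants in $\alpha_n$ and $\lambda_n$ are large enough. Let $\hat\pi$ be the uniform mixture of $\hat\pi^0,\dots,\hat\pi^{N-1}$, and put $\Lambda=\ln(HAZ|\Phi|/(\delta\epsilon))$. Then $V^\star-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$, for a choice of $N$ with*
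$$HN=O\Big(\frac{(H^5A^{10}Z^8+H^9A^6Z^6)\Lambda}{\epsilon^4}\Big)\le O\Big(\frac{H^9A^{14}Z^8\Lambda}{\epsilon^4}\Big).$$

**The bonus scale.** The optimism lemma in Appendix A of Zhang et al. (2022) sets $\alpha_n^2\asymp nA^2\zeta_n+\lambda_nd$, where $\zeta_n\asymp d^2\sqrt{\ln(dn|\Phi|/\delta)/n}$. In all the rounds that our proof uses, this is the scale in Theorem 1. Their theorem instead displays $\tilde\Theta((nd^5)^{1/4}AL_n)$.

Our proof also applies with $d^5$ in place of $d^4$, and then $A^{10}Z^8$ becomes $A^{11}Z^9$. This is within the claimed bound when $Z\le H^4A^3$. Appendix C shows that with $d^5$ the claimed bound is false in general, so the correction is necessary.

### 4.1 The Guarantee for RepLearn

Define
$$\tau_n=1+\big\lfloor Z\log_2\lceil n/\lambda_n\rceil\big\rfloor,\qquad R_n=4\sqrt{n\ell_n}.$$
Call round $n$ *admissible* if $n\ge\max\{H,2\}$ and
$$\lambda_n\ge C_0dL_n,\qquad T_n\ge\tau_n,\qquad n\ell_n\ge200\,\tau_n^2d\lambda_n,\qquad\alpha_n\ge10\sqrt{An\ell_n}.\tag{1}$$
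Here $C_0\ge1$ is an absolute constant, fixed in Lemma 3. We drop the index $n$ when the round is fixed.

Let $\rho_h^n$ be the sum, over rounds $1,\dots,n$, of the conditional laws of the pair $(s,a)$ added to $\mathcal D_h$. Define $\beta_h^n$ in the same way from $\mathcal D_h'$. The measure $\mu_h=\rho_h+\beta_h$ has mass at most $2n$.

Let $\mathcal U_h=\{w^\top\phi:\phi\in\Phi_h,\ \|w\|_\infty\le2\}$. For $h<H-1$, let $\mathcal G_h$ consist of the functions bounded by $2$ in absolute value that have one of the forms
$$V_{h+1}^\star,\qquad\mathbb E_a[u-u'],\qquad\max_a|u-u'|,\qquad\max_a\Big(\frac{r_{h+1}}{2H+1}+u\Big),\qquad u,u'\in\mathcal U_{h+1}.$$
Put $\mathcal G_{H-1}=\{0\}$. These classes appear only in the analysis. We have $\mathcal F_h\subseteq\mathcal G_h$, because clipping $w^\top\phi$ amounts to clipping the entries of $w$.

Finally, write $Y_{u,f}=(u(s,a)-f(s'))^2-(P_hf(s,a)-f(s'))^2$ for the excess loss.

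**Lemma 3 (Concentration).** *With probability at least $1-\delta$, the following holds in every round $n\ge\max\{H,2\}$ with $\lambda_n\ge C_0dL_n$. For all $h$, all $u\in\mathcal U_h$, all $f\in\mathcal G_h$ and all cells $B$ of features in $\Phi_h$,*
$$\Big|\sum_{\mathcal D}Y_{u,f}-\|u-P_hf\|_{\mu_h}^2\Big|\le\tfrac12\|u-P_hf\|_{\mu_h}^2+\lambda,\qquad|m_h(B)-\rho_h(B)|\le\tfrac12\rho_h(B)+\lambda.\tag{2}$$

The remaining lemmas are deterministic statements on this event.

**Lemma 4 (Oracle guarantee).** *In an admissible round, RepLearn stops within $\tau$ iterations, and $\|\hat P_hf-P_hf\|_{\mu_h}\le R$ for all $h$ and all $f\in\mathcal G_h$.*

The guarantee covers $\mathcal G_h$ although the oracle tests only $\mathcal F_h$. The reason is that the best fit of a feature to $P_hf$ depends only on $\bar f$, and $\mathcal F_h$ realizes every latent average in $[-2,2]^Z$.

### 4.2 Proof Outline

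Define the error of the learned model on the optimal value function by
$$g_h=\max_a\big|(\hat P_h-P_h)V_{h+1}^\star\big|\in[0,1],\qquad g_H=0.$$
Lemma 4 applies to $g_{h+1}$ itself. From this we show that the bonus dominates $\hat P_hg_{h+1}$ everywhere, and optimism follows by induction.

**Lemma 5 (Pointwise optimism).** *In an admissible round, $\hat V_h\ge V_h^\star-g_h$ for all $h$.*

The regret is then a sum of expected errors, which we bound one latent state at a time.

**Lemma 6 (Pseudo-regret).** *If all rounds $n_0\le n<N$ are admissible, then*
$$\sum_{n=0}^{N-1}(V^\star-V^{\hat\pi^n})\le n_0+2H\sqrt{ZN}\,E,\qquad E=\max_{n_0\le n<N}\big(\sqrt{2d}\,\alpha_n+5H\sqrt A\,R_n\big).$$

Substituting the parameters gives Theorem 1. Taking the smallest admissible parameters gives a faster rate.

**Corollary 2.** *If the four conditions in (1) hold with equality, the conclusion of Theorem 1 holds after $\tilde O\big((H^3A^4Z^6+H^5A^3Z^5)L/\epsilon^2\big)$ episodes.*

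Appendix A derives Lemmas 5 and 6, the theorem and the corollary from Lemmas 3 and 4. Appendix B proves Lemmas 3 and 4.

## 5 Conclusion

Latent averages reduce the analysis of BRIEE to counting arguments in $Z$ dimensions. They bound the number of discriminators that the oracle needs, extend its guarantee to functions it never tests, and turn the regret into a tabular sum. The argument depends on the block structure and does not cover general low-rank MDPs.

## Appendix A: Sample Complexity Analysis

The sampling scheme gives two inequalities:
$$\big\|\max_a|u|\big\|_{\mu_h}\le\sqrt A\,\|u\|_{\mu_h},\qquad\|P_hf\|_{\rho_h}\le\|f\|_{\beta_{h+1}}.\tag{3}$$
The first holds because actions are uniform under $\mu_h$. The second is Jensen's inequality, since the observation marginal of $\beta_{h+1}$ is $\rho_hP_h$. By the first inequality and Lemma 4, $\|g_h\|_{\mu_h}\le\sqrt A\,R$ in every admissible round.

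**Proof of Lemma 5.** We first show that
$$\hat P_hg_{h+1}\le b_h\quad\text{everywhere.}\tag{4}$$
This is trivial for $h=H-1$. For smaller $h$, both $\hat P_{h+1}V_{h+2}^\star$ and $P_{h+1}V_{h+2}^\star$ lie in $\mathcal U_{h+1}$, so $g_{h+1}\in\mathcal G_h$. By Lemma 4 and (3),
$$\|\hat P_hg_{h+1}\|_{\rho_h}\le R+\|g_{h+1}\|_{\beta_{h+1}}\le2\sqrt A\,R.$$
On a cell $B$ of $\hat\phi_h$, the function $\hat P_hg_{h+1}$ is a constant $v\in[0,1]$, so $\rho_h(B)v^2\le4AR^2$. By (2) and (1),
$$(m_h(B)+\lambda)v^2\le\big(\tfrac32\rho_h(B)+2\lambda\big)v^2\le96An\ell+2\lambda\le\alpha^2.$$
This proves (4).

The lemma holds at step $H$. If it holds at step $h+1$, then (4) gives
$$r_h+b_h+\hat P_h\hat V_{h+1}\ \ge\ r_h+\hat P_hV_{h+1}^\star\ \ge\ r_h+P_hV_{h+1}^\star-g_h.$$
Maximizing over actions proves it at step $h$. ∎

**Proof of Lemma 6.** The first $n_0$ policies contribute at most $n_0$. Fix a round $n_0\le n<N$ and define
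$$e_h^n=g_h+\max_ab_h+\max_a\big|(\hat P_h-P_h)\hat V_{h+1}\big|.$$
At the action chosen by $\hat\pi^n$, we have $\hat V_h-r_h-P_h\hat V_{h+1}=b_h+(\hat P_h-P_h)\hat V_{h+1}$. Summed along a trajectory of $\hat\pi^n$, the left side has expectation $\mathbb E\hat V_0(s_0)-V^{\hat\pi^n}$. Lemma 5 at step $0$ therefore gives
$$V^\star-V^{\hat\pi^n}\le\sum_h\mathbb E^{\hat\pi^n}e_h^n(s_h).\tag{5}$$

*The errors are small on the data.* Let $S$ be the set of observations to which $\hat\phi_h$ gives one fixed label. Each of its $A$ cells has $\rho_h$-mass $\rho_h(S\times\mathcal A)/A$. By (2), $m_h(B)+\lambda\ge\rho_h(B)/2$, so
$$\rho_h(S\times\mathcal A)\max_ab_h^2\le2A\alpha^2\quad\text{on }S.$$
Summing over the $Z$ labels gives $\|\max_ab_h\|_{\rho_h}\le\sqrt{2d}\,\alpha$.

Next, $0\le\hat V_h\le3(H-h)$ by induction. Hence $\hat V_{h+1}/(2H+1)\in\mathcal G_h$ and $e_h^n\le3H$. The measure $\rho_h^{n+1}$ is $\rho_h^n$ plus one probability measure, so Lemma 4 and (3) give
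$$\|e_h^n\|_{\rho_h^{n+1}}\le\sqrt A\,R+\sqrt{2d}\,\alpha+(2H+1)\sqrt A\,R+3H\le E,\tag{6}$$
where we used $R\ge3$.

*Summing over rounds.* Fix $h$. Let $p_n(z)$ be the probability that $\hat\pi^n$ is in latent state $z$ at step $h$, and let $M_n(z)=\sum_{i\le n}p_i(z)$. The observation marginal of $\rho_h^{n+1}$ is $\sum_zM_n(z)o_h(\cdot\mid z)$. So (6) and Jensen's inequality give $M_n(z)\,\bar e_h^n(z)^2\le E^2$.

Omit the terms with $p_n(z)=0$ and use $p_n/\sqrt{M_n}\le2(\sqrt{M_n}-\sqrt{M_{n-1}})$ to obtain
$$\sum_{n=n_0}^{N-1}\mathbb E^{\hat\pi^n}e_h^n(s_h)=\sum_{n,z}p_n(z)\bar e_h^n(z)\le E\sum_{n,z}\frac{p_n(z)}{\sqrt{M_n(z)}}\le2E\sum_z\sqrt{M_{N-1}(z)}\le2E\sqrt{ZN}.$$
Summing over $h$ in (5) finishes the proof. ∎

**Proof of Theorem 1.** The first and last conditions in (1) hold by the choice of constants. For the other two, put $x=n/L$ and assume $x\ge3$. Then $L_n=L+\ln L+\ln x=O(L\ln x)$. Also $\tau_n=O(Z\ln x)$, since $\lambda_n\ge L$. Thus
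$$T_n\ge\sqrt{x/d},\qquad n\ell_n=\Theta(d^2L\sqrt x),\qquad\tau_n^2d\lambda_n=O(Z^2d^2L\ln^3x).$$
Both conditions hold once $\sqrt x/\ln^3x$ exceeds a constant times $d^2$, and hence once $x$ exceeds a constant times $d^5$. So we may take $n_0=O(H+d^5L)$.

Now $E=O\big((A\sqrt d+H\sqrt A)\,d\,(NL_N)^{1/4}\big)$. With $K=H^4A^{10}Z^8+H^8A^6Z^6$, Lemma 6 gives
$$V^\star-V^{\hat\pi}\le\frac{n_0}N+O\Big(\Big(\frac{KL_N}N\Big)^{1/4}\Big).$$
Take $N=\lceil CK\Lambda/\epsilon^4\rceil$. Then $n_0=O(K\Lambda)$ and $L_N=O(\Lambda+\ln C)$, so the right side is at most $\epsilon$ for a large enough constant $C$. ∎

Multiplying $\alpha_n$ by $d^{1/4}$ preserves admissibility and multiplies the first term of $K$ by $d$. This gives the bound stated in Section 4 for the larger bonus.

**Proof of Corollary 2.** Here $n_0=\max\{H,2\}$, $R_n=O(Zd\sqrt{L_N}\ln N)$ and $\alpha_n=O(\sqrt A\,R_n)$. Lemma 6 gives
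$$V^\star-V^{\hat\pi}=O\big(H(d+H\sqrt d)\,Zd\,\sqrt{L_N/N}\,\ln N\big).$$
Solving for $N$ gives the claim. ∎

## Appendix B: Representation Learning Analysis

**Proof of Lemma 3.** Let $Y_i$ be a finite adapted sequence, and let $\mathbb E_i$ denote expectation given the past. Suppose that $|Y_i|\le64$ and $\mathbb E_iY_i^2\le64\,\mathbb E_iY_i$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_ie^{\pm Y_i/128}\le\exp\big((\tfrac12\pm1)\,\mathbb E_iY_i/128\big).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-x}$,
$$\Big|\sum_iY_i-\sum_i\mathbb E_iY_i\Big|\le\tfrac12\sum_i\mathbb E_iY_i+128x.\tag{7}$$

The indicator of a cell meets these hypotheses. So does
$$Y_{u,f}=(u-P_hf)\,\big(u+P_hf-2f(s')\big),$$
because its two factors are bounded by $4$ and $8$, and its mean given $(s,a)$ is $(u-P_hf)^2$. The sums of conditional means are $\rho_h(B)$ over $\mathcal D_h$ and $\|u-P_hf\|_{\mu_h}^2$ over $\mathcal D$.

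It remains to take a union bound. There are at most $d|\Phi|$ cells. A pair $(u,f)$ is described by one of four forms, at most three features, and at most $3d$ weights in $[-2,2]$. In supremum norms, $Y_{u,f}$ is $O(1)$-Lipschitz in these weights. For each choice of form and features, keep one pair from every occupied box of side $1/n$ in weight space. This leaves at most $4|\Phi|^3(4n)^{3d}$ pairs, and replacing a pair by its representative changes each side of (2) by $O(1)$.

Allow failure probability $\delta/n^3$ for each $(n,h)$. These sum to at most $\delta$, since $n\ge\max\{H,2\}$. It suffices to take $x=O(dL_n)$ in (7), and then $128x+O(1)\le\lambda_n$ if $C_0$ is large enough. ∎

**Proof of Lemma 4.** The case $h=H-1$ is trivial, so fix $h<H-1$. Put $\kappa=5d\lambda$ and define
$$\Delta_\phi(v)=\min_w\|w^\top\phi-q_hv\|_{\mu_h},\qquad G(\phi,f)=\mathcal L(\phi,f)-\sum_{\mathcal D}\big(P_hf(s,a)-f(s')\big)^2.$$
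The function $\Delta_\phi$ is a seminorm on $\mathbb R^Z$, being the distance from a linear image of $v$ to a subspace. It satisfies $\Delta_\phi(v)\le\sqrt{2n}\,\|v\|_\infty$, and it vanishes for $\phi=\phi_h^\star$. Since $G-\mathcal L$ does not depend on $\phi$, RepLearn is unchanged if we replace $\mathcal L$ by $G$.

For all $\phi\in\Phi_h$ and $f\in\mathcal G_h$,
$$\tfrac12\Delta_\phi(\bar f)^2-\kappa\ \le\ \tfrac12\|\hat P_h^\phi f-P_hf\|_{\mu_h}^2-\kappa\ \le\ G(\phi,f)\ \le\ \tfrac32\Delta_\phi(\bar f)^2+\kappa.\tag{8}$$
The first inequality holds because $P_hf=q_h\bar f$. For the second, apply (2) to $u=\hat P_h^\phi f\in\mathcal U_h$ and drop the ridge penalty. For the third, apply (2) to the predictor that attains $\Delta_\phi(\bar f)$. Its weights are the $\mu_h$-averages of $P_hf$ over the cells (zero on null cells). So it lies in $\mathcal U_h$, and its penalty is at most $4d\lambda$.

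In particular, $G(\phi,f)\ge-\kappa$ and $G(\phi_h^\star,f)\le\kappa$.

*The oracle stops.* Suppose that the test fails at $t=0,\dots,\tau-1$. By the choice of $\phi^t$,
$$\sum_{i<t}G(\phi^t,f^i)\le\sum_{i<t}G(\phi_h^\star,f^i)\le t\kappa.$$
So $\sum_{i<t}\Delta_{\phi^t}(\bar f^i)^2\le4t\kappa$ by (8), and Cauchy–Schwarz gives $\sum_{i<t}\Delta_{\phi^t}(\bar f^i)\le2t\sqrt\kappa$.

The $2^\tau$ subset sums of $\bar f^0,\dots,\bar f^{\tau-1}$ lie in $[-2\tau,2\tau]^Z$. Cut this cube into $k^Z$ equal boxes, where $k=\lceil n/\lambda\rceil$. Since $2^\tau>k^Z$, two distinct subsets have their sums in the same box. Let $t$ be the largest index that lies in exactly one of them. Subtracting the two sums gives
$$\bar f^t=\sum_{i<t}\sigma_i\bar f^i+v,\qquad\sigma_i\in\{-1,0,1\},\qquad\|v\|_\infty\le4\tau/k.$$
We have $\sqrt{2n}/k\le\sqrt{2n/k}\le\sqrt{2\lambda}$, so the triangle inequality yields
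$$\Delta_{\phi^t}(\bar f^t)\le2\tau\sqrt\kappa+4\tau\sqrt{2\lambda}\le5\tau\sqrt\kappa.$$
By (8) and (1),
$$G(\phi^t,f^t)-\min_\phi G(\phi,f^t)\le\tfrac{75}2\tau^2\kappa+2\kappa\le40\tau^2\kappa\le n\ell\le|\mathcal D|\,\ell.$$
Thus the test succeeded at iteration $t$, a contradiction.

*The output is accurate.* The stopping rule gives $G(\hat\phi_h,f')\le2n\ell+\kappa$ for every $f'\in\mathcal F_h$. Given $f\in\mathcal G_h$, take $f'=\bar f\circ\psi_{h+1}^\star$. This function lies in $\mathcal F_h$: choose $\phi=\phi'=\phi_{h+1}^\star$ and $\theta_{z,a}=-\theta'_{z,a}=\bar f(z)/2$. It has the same latent average as $f$.

Applying (8) to $f'$ gives $\Delta_{\hat\phi_h}(\bar f)^2\le4n\ell+4\kappa$. Applying (8) to $f$ then gives
$$\|\hat P_hf-P_hf\|_{\mu_h}^2\le3\Delta_{\hat\phi_h}(\bar f)^2+4\kappa\le12n\ell+16\kappa\le R^2.\qquad∎$$

## Appendix C: The Larger Bonus Scale

This appendix is not used in the proof of Theorem 1.

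**Proposition 7.** *Let $\delta=1/4$ and $\alpha_n=\tilde\Theta((nd^5)^{1/4}AL_n)$, with the other parameters as in Theorem 1. There are Block MDPs with $A=2$, $Z=2^{H-1}$, $|\Phi|\le Z$ and $\phi_h^\star\in\Phi_h$, and permitted initializations of RepLearn, with the following property. If $Z^8\le N\le Z^{8.5}$, then with probability at least $3/4$ we have $V^\star-V^{\hat\pi}=1-o(1)$ as $Z\to\infty$.*

For constant $\epsilon$, the claimed bound prescribes $N=Z^8\operatorname{polylog}Z$, which lies in this range.

**Proof.** The latent states form a complete binary tree with $Z$ leaves, and each action selects a child. The only reward is $1$, for moving right at the root. Internal nodes are observed directly, and $\Phi_h=\{\phi_h^\star\}$ for $h<H-1$. A leaf $z$ emits $(z,j)$, with $j$ uniform on $\{1,\dots,Z-1\}$. The last class contains the true decoder and, for each leaf $y$ in the left half, the decoder $\psi_y(z,j)=j\,\mathbf 1\{z=y\}$.

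Take all policies deterministic. In round $n$, initialize the last-step oracle at $\psi_y$, where $y$ is a left leaf reached by at most $2n/Z$ of the earlier policies. The oracle returns this decoder at once.

Work on the event of Lemma 3, and consider rounds $Z^7\le n<N$. In these rounds $\alpha^2=\sqrt n\,Z^{5/2+o(1)}$, so both $n/Z^2$ and $H\lambda$ are $o(\alpha^2)$.

*Moving left looks good.* Each cell that meets the observations of $y$ has $\rho_{H-1}$-mass $O(n/Z^2)$, so its bonus is $2$ by (2). Each edge on the path to $y$ either has bonus $2$ or has $m_h(B)+\lambda\ge\alpha^2/4$. In the second case, $\hat P_h$ gives mass at least $1-4\lambda/\alpha^2$ to observations of the child. Induction along the path shows that, for large $Z$,
$$\hat V_0\ge2(1-4\lambda/\alpha^2)^H\ge3/2.$$

*Moving right is rare.* Suppose that $\hat\pi^n$ moves right at the root. All observations of its leaf have label $0$, so $\hat V_0$ is at most $1$ plus the bonuses of $H$ cells along its path. One of these bonuses is at least $1/(2H)$. By (2), that cell has $\rho_h$-mass at most $8H^2\alpha^2$. Hence at most $16H^2\alpha^2$ earlier policies visited the corresponding node of the path. Charge round $n$ to this node.

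There are fewer than $2Z$ nodes. So the number of policies that move right is at most
$$Z^7+2Z\big(16H^2\max_{n<N}\alpha_n^2+1\big)\le Z^7+\sqrt N\,Z^{7/2+o(1)}=o(N).$$
Thus $V^{\hat\pi}=o(1)$, while $V^\star=1$. ∎
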